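\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\mathrm{TV}}

\title{On the convex distance between multivariate hypergeometric and multivariate normal distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constant factors, the largest error made on a convex set when a multivariate hypergeometric or multinomial distribution is replaced by its normal approximation. The result covers any number of categories, any positive proportions, and any sample size $n$ smaller than the population size. If the $d+1$ proportions have bounded ratios, the error has order $\min\{1,d/\sqrt n\}$ for the multinomial distribution, and order
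\[
\min\big\{1,\sqrt{d\log(d+1)/n}+d^{3/2}/n\big\}
\]
for the symmetric hypergeometric distribution, in which half of the population is drawn. In these two cases, the central limit theorem therefore holds uniformly over convex sets if and only if $d=o(n^{1/2})$ and $d=o(n^{2/3})$, respectively. The main tool is a lattice point theorem valid in every dimension: the discrete Gaussian distribution on $\Z^d$ with scale $\sigma$ is at convex distance of exact order $\min\{1,\sqrt{\log(d+1)}/\sigma+\sqrt d/\sigma^2\}$ from its continuous counterpart.

\medskip\noindent
\emph{Keywords:} multivariate hypergeometric distribution, multinomial distribution, Berry--Esseen bound, convex sets, high dimension, discrete Gaussian, Gaussian perimeter

\noindent
\emph{2020 MSC:} Primary: 60F05, 62E17; Secondary: 52C07, 60E15, 62D05
\end{abstract}

\section{Introduction}

Fix $d\in\N$, and consider a population of $N$ objects divided into $d+1$ categories with proportions $p_1,\dots,p_{d+1}>0$, where $Np_i\in\N$. Write $p=(p_1,\dots,p_d)^\top$. If $n$ objects are drawn without replacement, $1\le n\le N-1$, then the vector $K$ of the first $d$ category counts has the $\mathrm{Hypergeometric}(N,n,p)$ distribution,
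\[
\PP(K=k)=\binom Nn^{-1}\prod_{i=1}^{d+1}\binom{Np_i}{k_i},\qquad k\in\Z^d,\quad k_{d+1}:=n-k_1-\dots-k_d .
\]
Its mean is $np$ and its covariance matrix is $\frac N{N-1}v\Sigma_p$, where
\[
f:=n/N,\qquad v:=n(1-f),\qquad \Sigma_p:=\mathrm{diag}(p)-pp^\top .
\]
The distribution is symmetric about its mean when $f=1/2$. We also allow $N=\infty$, which means that $K\sim\mathrm{Multinomial}(n,p)$ with arbitrary positive proportions, $f=0$ and $v=n$. The convex distance between two random vectors in $\R^d$ is
\[
\DD(X,Y):=\sup\big\{|\PP(X\in A)-\PP(Y\in A)|: A\subseteq\R^d\text{ convex and Borel}\big\}.
\]
It does not increase when the same affine map is applied to both vectors.

Our main goal is to find the exact order of the convex distance between $K$ and its normal approximation, as a function of all the parameters $d,N,n,p$. For $d=1$, \citet{MS} computed the Kolmogorov distance for symmetric hypergeometric laws and found the optimal Berry--Esseen constant. \citet{O22} suggested looking for multivariate Berry--Esseen bounds of a similar kind, for symmetric hypergeometric and multinomial laws. Building on \citet{Carter} and \citet{O21}, he bounded the total variation between a jittered version of $K$ and a normal vector, and obtained the rate $d/\sqrt n$ for proportions with bounded ratios when $N\ge n^3/d^2$. That bound concerns a smoothed vector, and it says nothing when $N=2n$.

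General Berry--Esseen inequalities do not settle the question. For a multinomial vector whose proportions have bounded ratios, the inequality of \citet{Bentkus} gives $d^{7/4}/\sqrt n$, and the fourth moment inequality of \citet{FK} gives $d^{5/4}/\sqrt n$ up to a logarithm. Both contain the factor $d^{1/4}$, which is the order of the largest Gaussian perimeter of a convex set \citep{Ball,Nazarov}. Recently, \citet{Ling} obtained a multivariate Berry--Esseen theorem with an absolute constant, and \citet{Zhilova} determined the worst-case error for i.i.d.\ summands under a prescribed moment bound. For sampling without replacement in a fixed dimension, see \citet{BG}. These are worst-case results over classes of distributions, and under fourth moment conditions the worst case is at least of order $d/\sqrt n$ \citep[Proposition~2.1]{FK}. For proportions with bounded ratios, we show that the multinomial distribution attains this order. In contrast, the symmetric hypergeometric distribution remains close to normal up to $d=o(n^{2/3})$, and no further.

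The difficulty is to remove the jitter. Our second goal is thus a lattice point problem: by how much can the sum of a normal density over the integer points of a convex set differ from its integral? For the covariance matrix $\sigma^2I_d$, smoothing at the scale of the lattice and using the Gaussian perimeter costs $d^{1/4}/\sigma$. We prove that the true order is the \emph{square} of this quantity, plus $\sqrt{\log(d+1)}/\sigma$, as long as these terms are at most~$1$.

The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Two ideas in the proofs are borrowed. Lemma~\ref{lem:perimeter} is a weighted version of the argument of \citet{Nazarov}, which combines normal rays with a dilation. The final step for Theorem~\ref{thm:lattice}(a) is a recursive inequality in the manner of \citet{Bolthausen} and \citet{Gotze}. Unlike \citet{MS}, we determine orders of magnitude and not optimal constants.

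\begin{remark}
The letters $c,C$ denote positive universal constants that may change from line to line. The notation $a=\OO(b)$ means $|a|\le Cb$, and $a\asymp b$ means $cb\le a\le Cb$. A subscript, as in $\asymp_R$, indicates dependence of the constants on a parameter. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, and $\TV(X,Y)$ for the total variation distance between the laws of $X$ and $Y$.
\end{remark}

\section{Results}\label{sec:results}

We begin with the lattice point theorem. If $G$ is a normal vector in $\R^d$ with density $\rho$, its \emph{discrete Gaussian} is the $\Z^d$-valued vector $Y$ for which $\PP(Y=k)$ is proportional to $\rho(k)$.

\begin{theorem}[Lattice points in convex sets]\label{thm:lattice}
Let $G\sim\mathrm{Normal}_d(\mu,\Omega^{-1})$, where $\mu\in\R^d$ and $\Omega$ is positive definite, and let $Y$ be its discrete Gaussian.
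\begin{itemize}
\item[(a)] We have
\[
\DD(Y,G)\le C\Big(\|\Omega\|_{\rm F}+\|\Omega\|_{\rm op}^{1/2}+\EE\|\Omega(G-\mu)\|_\infty\Big).
\]
\item[(b)] If $\Omega=\mathrm{diag}(h_1^2,\dots,h_d^2)$ with $h_1\ge\dots\ge h_d>0$, then
\[
\DD(Y,G)\asymp\min\Big\{1,\Big(\sum_{i=1}^dh_i^4\Big)^{1/2}+\max_{1\le i\le d}h_i\sqrt{\log(i+1)}\Big\},
\]
and the lower bound holds with any $\Z^d$-valued random vector in place of $Y$.
\end{itemize}
\end{theorem}

We now return to sampling. Relabelling the categories is an affine bijection of $\R^d$, so we may assume that $p_1\le\dots\le p_{d+1}$. Put $h_i:=(vp_i)^{-1/2}$ and
\[
\alpha:=|1-2f|\Big(\sum_{i=1}^{d+1}h_i^2\Big)^{1/2},\qquad
\beta:=\Big(\sum_{i=1}^{d+1}h_i^4\Big)^{1/2},\qquad
\tau:=\max_{1\le i\le d+1}h_i\sqrt{\log(i+1)} .
\]

\begin{theorem}[Exact order of the convex distance]\label{thm:main}
Let $d\in\N$, $1\le n<N\le\infty$ and $0<p_1\le\dots\le p_{d+1}$. Let $K\sim\mathrm{Hypergeometric}(N,n,p)$ and $G\sim\mathrm{Normal}_d(np,v\Sigma_p)$. Then
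\begin{equation}\label{eq:main}
\DD(K,G)\asymp\min\{1,\alpha+\beta+\tau\}.
\end{equation}
Moreover, every $\Z^d$-valued random vector $X$ satisfies
\begin{equation}\label{eq:anylattice}
\DD(X,G)\ge c\min\{1,\beta+\tau\}.
\end{equation}
Both statements remain true if $G$ is given the exact covariance matrix of $K$.
\end{theorem}

The term $\alpha$ comes from skewness. The term $\beta$ comes from the gap between an ellipsoid and a polytope containing the same lattice points, and $\tau$ comes from boxes. When $f=1/2$ we have $\alpha=0$, so no distribution on $\Z^d$ is closer to $G$ than the symmetric hypergeometric distribution, up to a universal factor.

\begin{corollary}\label{cor:balanced}
In the setting of Theorem~\ref{thm:main}, the following statements hold.
\begin{itemize}
\item[(a)] If $\max_ip_i/\min_ip_i\le R$, then
\[
\DD(K,G)\asymp_R\min\Big\{1,\ |1-2f|\frac d{\sqrt v}+\frac{d^{3/2}}v+\sqrt{\frac{d\log(d+1)}v}\Big\}.
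\]
Along any sequence of parameters with $R$ fixed, $\DD(K,G)\to0$ if and only if $|1-2f|\,d=o(v^{1/2})$ and $d=o(v^{2/3})$. For $N=2n$, this condition is $d=o(n^{2/3})$.
\item[(b)] For the multinomial distribution with arbitrary positive proportions,
\[
\DD(K,G)\asymp\min\Big\{1,\Big(\sum_{i=1}^{d+1}\frac1{np_i}\Big)^{1/2}\Big\}.
\]
\end{itemize}
\end{corollary}

The square root in (b) has the order of the fourth moment quantity of \citet{FK}. In view of the recent general inequalities cited above, we claim no novelty for the upper bound in (b) taken alone.

Theorem~\ref{thm:lattice} also gives the exact rate for the simplest sum of independent vectors.

\begin{corollary}\label{cor:rademacher}
Let $S$ be the sum of $n\ge1$ independent uniform points of $\{-1,1\}^d$, and let $Z\sim\mathrm{Normal}_d(0,I_d)$. Then
\[
\DD(S/\sqrt n,Z)\asymp\min\Big\{1,\sqrt{\frac{\log(d+1)}n}+\frac{\sqrt d}n\Big\}.
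\]
\end{corollary}

\section{Proofs}\label{sec:proofs}

Until the end of the proof of Theorem~\ref{thm:lattice}(a), the vector $G\sim\mathrm{Normal}_d(\mu,\Omega^{-1})$ has law $\gamma$ and density $\rho$. We set
\begin{gather*}
s(x):=\Omega(x-\mu),\qquad q(x):=\tr\Omega-|s(x)|^2,\\
\kappa:=\|\Omega\|_{\rm F},\qquad\lambda:=\|\Omega\|_{\rm op}^{1/2},\qquad\varepsilon:=\kappa+\lambda+\EE\|s(G)\|_\infty .
\end{gather*}
Note that $\lambda^2\le\kappa$ and $\sum_i\Omega_{ii}^2\le\kappa^2$. Since $s(G)\sim\mathrm{Normal}_d(0,\Omega)$,
\begin{equation}\label{eq:moments}
\int q^2\,\rd\gamma=2\kappa^2,\qquad\int s^\top\Omega s\,\rd\gamma=\kappa^2,\qquad\int\sum_is_i^4\,\rd\gamma\le3\kappa^2 .
\end{equation}
A convex body is a compact convex set with nonempty interior. The signed distance to a convex body $A$ is
\[
\psi(x):=\max_{|u|=1}\Big\{u\cdot x-\max_{z\in A}u\cdot z\Big\}.
\]
This function is convex and $1$-Lipschitz, and $A=\{\psi\le0\}$. Let $u(x)$ be a measurable choice of maximizer. Then
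\begin{equation}\label{eq:subgradient}
|u(x)|=1,\qquad\psi(x+z)\ge\psi(x)+u(x)\cdot z\quad\text{for all }x,z\in\R^d .
\end{equation}
In particular, $|\nabla\psi|=1$ almost everywhere, and $u$ is an outer unit normal on $\partial A$. Integrals over $\partial A$ are taken with respect to surface measure.

The first two lemmas concern the continuous measure only.

\begin{lemma}\label{lem:perimeter}
For every convex body $A$, we have $\Gamma(A):=\int_{\partial A}\rho\le C\big(\lambda+\sqrt{\kappa\gamma(A)}\big)$.
\end{lemma}

\begin{proof}
Let $W:=(\kappa^2+q^2+s^\top\Omega s)^{1/2}$. Then $W\ge\kappa$, and $\int W\rd\gamma\le2\kappa$ by \eqref{eq:moments}. If $|z|\le1/\lambda$, then
\[
|q(x+z)-q(x)|\le2|\Omega^{1/2}s(x)|+\lambda^2,\qquad|\Omega^{1/2}s(x+z)-\Omega^{1/2}s(x)|\le\lambda^2 .
\]
Hence $W(x+z)\le5W(x)$ and, by symmetry, $W(x+z)\ge W(x)/5$.

For $x\in\partial A$ and $t>0$, the nearest point projection onto $A$ maps $x+tu(x)$ to $x$, and this projection is $1$-Lipschitz. By the coarea formula, every measurable $w\ge0$ therefore satisfies
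\[
\int_{\partial A}\int_0^\infty w(x+tu(x))\,\rd t\le\int_{\R^d}w .
\]
Put $a:=u\cdot s$ on $\partial A$. For $0\le t\le1/(\lambda+a_+)$,
\[
\rho(x+tu(x))\ge\rho(x)e^{-ta-\lambda^2t^2/2}\ge e^{-1}\rho(x)(1+ta_-).
\]
Taking $w=W\rho$ and then $w=\rho$, we obtain
\begin{equation}\label{eq:rays}
\int_{\partial A}\frac{W\rho}{\lambda+a_+}\le C\kappa,\qquad\int_{\partial A}a_-\rho\le C\lambda^2 .
\end{equation}

Next, $\mathrm{div}(\rho s/W)=\rho\,(q/W-s\cdot\nabla W/W^2)$, and
\[
|W\,s\cdot\nabla W|=|s^\top\Omega^2s-2q\,s^\top\Omega s|\le3W^3 .
\]
The divergence theorem gives $\int_{\partial A}a\rho/W\le4\gamma(A)$. By the Cauchy--Schwarz inequality, \eqref{eq:rays} and $a_+=a+a_-$,
\[
\Gamma(A)^2\le C\kappa\int_{\partial A}\frac{(\lambda+a_+)\rho}W\le C\big(\lambda\Gamma(A)+\kappa\gamma(A)+\lambda^2\big).
\]
The lemma follows.
\end{proof}

\begin{lemma}\label{lem:second}
Let $A$ be a convex body and $F(y):=\PP(\psi(G)\le y)$. Then
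\[
F(y)+F(-y)-2F(0)\le C(\lambda y+\kappa y^2),\qquad y\ge0 .
\]
\end{lemma}

\begin{proof}
Let $y_0:=\min\psi$. By the coarea formula, $F$ is absolutely continuous, vanishes on $(-\infty,y_0]$, and has derivative $\Gamma(\{\psi\le y\})$ for almost every $y>y_0$. The function $(x,y)\mapsto\rho(x)\ind_{\{\psi(x)\le y\}}$ is log-concave, and so is its marginal $F$ \citep{Prekopa}. On $(y_0,\infty)$, the right derivative $F'$ is therefore the product of $F$ and a nonincreasing right-continuous function. It has only downward jumps, and $\rd F'\le(F'^2/F)\,\rd y$ as measures.

By Lemma~\ref{lem:perimeter}, $F'\le C_1(\lambda+\sqrt{\kappa F})$ on $(y_0,\infty)$ for a universal constant $C_1$. Thus $F'\le2C_1\lambda$ near $y_0$, and $\rd F'\le4C_1^2\kappa\,\rd y$ on any interval where $F'>2C_1\lambda$. Since $F'$ cannot jump upward across the level $2C_1\lambda$, it follows that
\[
F'(t)\le\max\{F'(-t),2C_1\lambda\}+8C_1^2\kappa t
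\]
for almost every $t>0$. Integrating $F'(t)-F'(-t)$ over $[0,y]$ gives the result.
\end{proof}

The next estimate is a standard type of bound for discrete Gaussians; compare \citet{GPV}.

\begin{lemma}\label{lem:mass}
If $\kappa\le1$, then $\big|\sum_{k\in\Z^d}\rho(k)-1\big|\le\kappa^2/2$, whatever the value of $\mu$.
\end{lemma}

\begin{proof}
By Poisson summation, the sum over $\Z$ of a univariate normal density with variance $\sigma^2\ge1$ differs from $1$ by at most $2\sum_{j\ge1}e^{-2\pi^2\sigma^2j^2}\le\sigma^{-4}/10$. Factor $\rho$ into the conditional densities of $G_i$ given $G_1,\dots,G_{i-1}$. Their variances are at least $1/\Omega_{ii}$. Summing over $k_d,\dots,k_1$ in this order places the total between the two products $\prod_i(1\pm\Omega_{ii}^2/10)$.
\end{proof}

We now replace the uniform jitter by a smoother one. Let $b$ be the density of the sum of four independent $\mathrm{Uniform}(-1/2,1/2)$ variables, which is the cubic B-spline of \citet{Schoenberg}. Its Fourier transform vanishes to order four on $2\pi\Z\setminus\{0\}$. Poisson summation thus shows that, for every $t\in\R$,
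\[
\sum_{k\in\Z}(k-t)^jb(k-t)=1,\ 0,\ \tfrac13,\ 0\qquad\text{for }j=0,1,2,3 .
\]
Let $B(x):=\prod_ib(x_i)$, and let $U$ have density $B$, independently of everything else. For $x\in\R^d$, let $\xi_x$ take the value $k-x$ with probability $B(k-x)$, $k\in\Z^d$. Both $U$ and $\xi_x$ have independent coordinates in $[-2,2]$ whose first three moments are $0,1/3,0$. We call a random vector with these properties \emph{admissible}.

Define a random rounding $X$ of $G$ by letting $X-x$ have the law of $\xi_x$ given $G=x$. Its probability mass function is
\begin{equation}\label{eq:m}
m(k):=\int\rho(x)B(k-x)\,\rd x=\EE\rho(k+U),\qquad k\in\Z^d .
\end{equation}

\begin{lemma}\label{lem:spline}
If $\kappa\le1/2$, then $\TV(X,Y)\le C\kappa$ and $\TV(X+U,G)\le C\kappa$.
\end{lemma}

\begin{proof}
Put $R:=\kappa^2+s^\top\Omega s+\sum_is_i^4$. We first show that every admissible $\zeta$ satisfies
\begin{equation}\label{eq:pointwise}
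\EE\rho(x+\zeta)\ge\rho(x)\big(1-|q(x)|-CR(x)\big),\qquad x\in\R^d.
\end{equation}
This is trivial if $\|s(x)\|_\infty>1$, so assume otherwise. The functions $\Lambda_i(t):=\log\EE e^{t\zeta_i}$ have uniformly bounded fourth derivatives. Hence
\[
\Lambda_i(t)=t^2/6+\OO(t^4),\qquad\Lambda_i'(t)=t/3+\OO(|t|^3),\qquad\Lambda_i''(t)=1/3+\OO(t^2).
\]
We have $\rho(x+\zeta)/\rho(x)=\exp(-s\cdot\zeta-\zeta^\top\Omega\zeta/2)$. Apply Jensen's inequality under the law of $\zeta$ tilted by $e^{-s\cdot\zeta}$, under which the coordinates are still independent. With $z_i:=\Lambda_i'(-s_i)$, this gives
\[
\log\frac{\EE\rho(x+\zeta)}{\rho(x)}\ge\sum_i\Lambda_i(-s_i)-\frac12\sum_i\Omega_{ii}\Lambda_i''(-s_i)-\frac12z^\top\Omega z\ge-\frac q6-CR,
\]
and \eqref{eq:pointwise} follows.

By \eqref{eq:moments}, $\int(|q|+R)\rho\le C\kappa$. We claim that the sum over $\Z^d$ obeys the same bound. Lemma~\ref{lem:mass}, applied with a shifted mean, gives $\sum_k\rho(k)e^{t\cdot s(k)}\le2e^{t^\top\Omega t/2}$ for all $t\in\R^d$. Therefore
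\[
\sum_k\rho(k)(t\cdot s(k))^{2j}\le C(t^\top\Omega t)^j,\qquad j=1,2 .
\]
Taking for $t$ the coordinate vectors and the eigenvectors of $\Omega$, we get $\sum_k\rho(k)R(k)\le C\kappa^2$. Further, $\rho e^{\pm q/(4\kappa)}$ is a multiple of a normal density with precision matrix $\Omega\pm\Omega^2/(2\kappa)$, whose Frobenius norm is at most $3\kappa/2\le1$. Let $t_1,\dots,t_d$ be the eigenvalues of $\Omega/(2\kappa)$, so that $\sum_jt_j^2=1/4$. Lemma~\ref{lem:mass} yields
\[
\sum_k\rho(k)e^{\pm q(k)/(4\kappa)}\le2\int e^{\pm q/(4\kappa)}\rd\gamma=2\prod_je^{\pm t_j/2}(1\pm t_j)^{-1/2}\le C .
\]
Thus $\sum_k\rho(k)|q(k)|\le C\kappa$, and the claim is proved.

Now use \eqref{eq:pointwise} with $\zeta=U$ and with $\zeta=\xi_x$ to get
\[
\sum_k\big(\rho(k)-m(k)\big)_+\le C\kappa,\qquad\int\Big(\rho(x)-\sum_k\rho(k)B(x-k)\Big)_+\rd x\le C\kappa .
\]
Since $\sum_k\rho(k)=1+\OO(\kappa^2)$, these inequalities give $\TV(X,Y)\le C\kappa$ and $\TV(Y+U,G)\le C\kappa$. The triangle inequality completes the proof.
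\end{proof}

The next lemma controls the lattice edges that cross a level set of $\psi$. Its bound does not involve the Gaussian perimeter.

\begin{lemma}\label{lem:flux}
Let $A$ be a convex body, and let $V$ be either $G$ or $X$. For every $y\in\R$,
\[
J(y):=\EE\sum_{i=1}^du_i(V)^2\,\ind_{\{|\psi(V)-y|\le|u_i(V)|\}}\le3\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $\pi$ be the density of $V$, that is, $\rho$ or $m$. Integrals involving $\pi$ are taken with respect to Lebesgue or counting measure accordingly. Put
\[
D(x):=\max_{i,\pm}\big(\pi(x)-\pi(x\pm e_i)\big)_+ .
\]
For $\pi=\rho$, the identity $\rho(x\pm e_i)=\rho(x)e^{\mp s_i(x)-\Omega_{ii}/2}$ gives $D\le\rho\,(\|s\|_\infty+\kappa)$, so $\int D\le\varepsilon$. The same bound for $\pi=m$ follows from \eqref{eq:m} and $\sum_kB(k-x)=1$.

Fix $i$, and let $w_i:=u_i^2\,\ind_{\{u_i>0,\ |\psi-y|\le u_i\}}$. We claim that
\begin{equation}\label{eq:line}
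\sum_{j\ge0}w_i(z-je_i)\le3\,(u_i(z))_+^2,\qquad z\in\R^d .
\end{equation}
Take finitely many points $x_1,\dots,x_L$ of the form $z-je_i$, $j\ge0$, at which $w_i>0$, listed by increasing $i$-th coordinate. Let $a_l:=u_i(x_l)$. By \eqref{eq:subgradient},
\[
0<a_1\le\dots\le a_L\le u_i(z),\qquad\psi(x_{l+1})\ge\psi(x_l)+a_l .
\]
As $\psi(x_1)\ge y-a_1$ and $\psi(x_L)\le y+a_L$, we get $a_2+\dots+a_{L-1}\le a_L$. Hence $\sum_la_l^2\le3a_L^2$, which proves \eqref{eq:line}.

By telescoping, $\pi(x)\le\sum_{j\ge0}D(x+je_i)$. Together with \eqref{eq:line}, this gives $\int\pi w_i\le3\int D\,(u_i)_+^2$. The points with $u_i<0$ are treated in the same way, with $-e_i$ in place of $e_i$. Summing over $i$ and using $|u|=1$, we obtain $J(y)\le3\int D\le3\varepsilon$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lattice}(a)]
We may assume that $\kappa\le1/2$. By Lemma~\ref{lem:spline}, it suffices to prove that $\delta:=\DD(X,G)\le C\varepsilon$. By inner regularity, the supremum defining $\delta$ can be restricted to compact convex sets. Each of these is a decreasing limit of convex bodies. So fix a convex body $A$.

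\smallskip
\emph{Step 1: linearization.} Let $\Phi$ be the standard normal distribution function and
\[
g(y):=\Phi(-\sqrt3\,y)-\ind_{\{y\le0\}} .
\]
The inequality of \citet{Bikelis} states that independent centered variables $\eta_i$ with total variance $1$ satisfy
\[
\Big|\PP\Big(\sum_i\eta_i\le y\Big)-\Phi(y)\Big|\le C(1+|y|)^{-3}\sum_i\EE|\eta_i|^3,\qquad y\in\R.
\]
With \eqref{eq:subgradient}, it gives, for every $x$ and every admissible $\zeta$,
\[
\PP(x+\zeta\in A)\le\PP\big(u(x)\cdot\zeta\le-\psi(x)\big)\le\ind_A(x)+g(\psi(x))+\frac{C\sum_i|u_i(x)|^3}{(1+|\psi(x)|)^3}.
\]
When $x$ is replaced by $G$ or $X$, the last term has expectation at most $C\int(1+|y|)^{-3}J(y)\,\rd y$, which is $\OO(\varepsilon)$ by Lemma~\ref{lem:flux}. Take first $\zeta=\xi_x$ and average over the law of $G$. Then take $\zeta=U$, average over the law of $X$, and use Lemma~\ref{lem:spline}. We obtain
\begin{align}
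\PP(X\in A)-\gamma(A)&\le\EE g(\psi(G))+C\varepsilon,\label{eq:up}\\
\gamma(A)-\PP(X\in A)&\le\EE g(\psi(X))+C\varepsilon.\label{eq:down}
\end{align}
By Lemma~\ref{lem:second},
\begin{equation}\label{eq:gG}
\EE g(\psi(G))=\int_0^\infty\big(F(y)+F(-y)-2F(0)\big)\sqrt3\,\Phi'(\sqrt3\,y)\,\rd y\le C\varepsilon .
\end{equation}
It remains to bound $\EE g(\psi(X))$ from above.

\smallskip
\emph{Step 2: summation by parts.} Let $\LL w(x):=\sum_i(w(x+e_i)+w(x-e_i)-2w(x))$. From $\int\rho(x+z)\rho(x+z')\rho(x)^{-1}\rd x=e^{z^\top\Omega z'}$, we find
\[
\int\frac{(\LL\rho)^2}\rho=4\sum_{i,j}(\cosh\Omega_{ij}-1)\le4\kappa^2 .
\]
By \eqref{eq:m} and the Cauchy--Schwarz inequality, $\sum_k|\LL m(k)|\le\int|\LL\rho|\le2\kappa$. Hence, for bounded $w$,
\begin{equation}\label{eq:stein}
|\EE\LL w(X)|=\Big|\sum_kw(k)\LL m(k)\Big|\le2\kappa\|w\|_\infty .
\end{equation}

Let $\chi:\R\to\R$ be bounded, with $\chi'$ absolutely continuous and $\chi''$ left-continuous of finite total variation $\|\chi''\|_{\rm BV}$. Put $r_i^\pm(x):=\psi(x\pm e_i)-\psi(x)\mp u_i(x)$. These numbers are nonnegative by \eqref{eq:subgradient}, and their sum is $\LL\psi(x)$. By the mean value theorem, there are $t_i^\pm(x)\in[\psi(x)-1,\psi(x)+1]$ such that
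\begin{align*}
\LL(\chi\circ\psi)&=\sum_i\big(\chi(\psi+u_i)+\chi(\psi-u_i)-2\chi(\psi)\big)+\sum_{i,\pm}\chi'(t_i^\pm)r_i^\pm\\
&=\sum_iu_i^2\int_{-1}^1(1-|t|)\chi''(\psi+tu_i)\,\rd t+\sum_{i,\pm}\chi'(t_i^\pm)r_i^\pm .
\end{align*}
Since $|u|=1$, the first sum differs from $\chi''(\psi)$ by at most
\[
\sum_iu_i^2\int\ind_{\{|\psi-y|\le|u_i|\}}\,|\rd\chi''|(y).
\]
Lemma~\ref{lem:flux} and \eqref{eq:stein} now yield
\begin{equation}\label{eq:identity}
\Big|\EE\chi''(\psi(X))+\EE\sum_{i,\pm}\chi'(t_i^\pm(X))\,r_i^\pm(X)\Big|\le2\kappa\|\chi\|_\infty+3\varepsilon\|\chi''\|_{\rm BV}.
\end{equation}

\smallskip
\emph{Step 3: a recursive inequality.} Set $M:=\EE[e^{-|\psi(X)|}\LL\psi(X)]$. First choose $\chi'(y)=\int_{-\infty}^yg$ and $\chi(0)=0$. The function $g$ is odd away from $0$ and has Gaussian tails, so $|\chi'(y)|\le Ce^{-|y|}$. Thus \eqref{eq:identity} gives
\begin{equation}\label{eq:gX}
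\EE g(\psi(X))\le C(\varepsilon+M).
\end{equation}
Next choose $\chi'(y)=e^{-|y|/L}$ and $\chi(0)=0$, where $L\ge1$. Then $\|\chi\|_\infty=L$, $\|\chi''\|_{\rm BV}=4/L$ and $\chi'(t_i^\pm)\ge e^{-1}e^{-|\psi|}$. Thus \eqref{eq:identity} gives
\begin{equation}\label{eq:M}
e^{-1}M\le CL\varepsilon-\EE\chi''(\psi(X)).
\end{equation}
Let $F_X$ be the distribution function of $\psi(X)$. The sublevel sets of $\psi$ are convex, so $|F_X-F|\le\delta$. Integration by parts and Lemma~\ref{lem:second} show that
\[
-\EE\chi''(\psi(X))=\frac1{L^2}\int_0^\infty\big(F_X(y)+F_X(-y)-2F_X(0)\big)e^{-y/L}\rd y\le CL\varepsilon+\frac{4\delta}L .
\]
Combine this with \eqref{eq:up}--\eqref{eq:gG}, \eqref{eq:gX} and \eqref{eq:M}, and take the supremum over $A$. We get $\delta\le C_2(L\varepsilon+\delta/L)$ for a universal constant $C_2\ge1$ and all $L\ge1$. The choice $L=2C_2$ gives $\delta\le4C_2^2\varepsilon$.
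\end{proof}

For the lower bounds, we compare convex sets that contain the same lattice points.

\begin{lemma}\label{lem:lower}
Let $h_1\ge\dots\ge h_r>0$. Let $Z_0,\dots,Z_r$ be jointly Gaussian standard normal variables, with $Z_1,\dots,Z_r$ independent. Put $G_i:=\mu_i+(Z_i-a_iZ_0)/h_i$ for $1\le i\le r$, where $\mu_i\in\R$ and $a_i^2\le\min\{1/r,1/2\}$. Then every $\Z^r$-valued random vector $X$ satisfies
\[
\DD(X,G)\ge c\min\Big\{1,\Big(\sum_{i=1}^rh_i^4\Big)^{1/2}+\max_{j\le r}h_j\sqrt{\log(j+1)}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $T_1\le T_2$ be Borel functions on $\R^r$ that have convex sublevel sets and agree on $\Z^r$. Then $\PP(T_1(G)\le t<T_2(G))\le2\DD(X,G)$ for all $t$. Suppose that, with probability at least $1/8$, the interval $[T_1(G),T_2(G)]$ has length at least $\ell$ and meets a fixed interval of length $w$. Integrating in $t$ over the $\ell$-neighbourhood of the fixed interval gives
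\begin{equation}\label{eq:gap}
\DD(X,G)\ge\frac\ell{16(w+2\ell)}\ge c\min\{1,\ell/w\}.
\end{equation}

First fix $j\le r$, and take
\[
T_1(x):=\max_{i\le j}h_i(\lfloor x_i\rfloor-\mu_i),\qquad T_2(x):=\max_{i\le j}h_i(\lceil x_i\rceil-\mu_i).
\]
Almost surely, $[T_1(G),T_2(G)]$ has length at least $h_j$. It contains $\max_{i\le j}(Z_i-a_iZ_0)$, which is within $|Z_0|/\sqrt j$ of $\max_{i\le j}Z_i$. It is classical that $\mathrm{Var}(\max_{i\le j}Z_i)\le C/\log(j+1)$; see, e.g., \citet{Chatterjee}. By Chebyshev's inequality, \eqref{eq:gap} applies with $\ell=h_j$ and $w=C/\sqrt{\log(j+1)}$. This accounts for the maximum in the statement.

For the other term we may therefore assume that $h_1\le1/4$. Then $\mathrm{Var}(G_i)\ge16(1-2^{-1/2})^2\ge1$. Let $\{t\}$ be the fractional part of $t$. The Fourier series
\[
\{t\}(1-\{t\})=\frac16-\sum_{l\ge1}\frac{\cos(2\pi lt)}{\pi^2l^2}
\]
shows that $\EE[\{G_i\}(1-\{G_i\})]\ge1/8$. Put $\beta_r^2:=\sum_{i\le r}h_i^4$, and take
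\[
T_1(x):=\sum_ih_i^4(x_i-\mu_i)^2,\qquad T_2(x):=T_1(x)+\sum_ih_i^4\{x_i\}(1-\{x_i\}).
\]
The function $T_2$ is convex, because it replaces each parabola in $T_1$ by its piecewise linear interpolant at the integers. The variable $T_2(G)-T_1(G)$ lies in $[0,\beta_r^2/4]$ and has mean at least $\beta_r^2/8$. It is thus at least $\beta_r^2/16$ with probability at least $1/4$. The covariance matrix of $(Z_i-a_iZ_0)_{i\le r}$ has operator norm at most $4$, so $T_1(G)=\sum_ih_i^2(Z_i-a_iZ_0)^2$ has variance at most $32\beta_r^2$. Hence \eqref{eq:gap} applies with $\ell=\beta_r^2/16$ and $w=32\beta_r$.
\end{proof}

We will also use an elementary fact. If $V_1,V_2,\dots$ are finitely many centered normal variables, with arbitrary dependence and $\mathrm{Var}(V_i)\le3h_i^2$, then a union bound gives
\begin{equation}\label{eq:max}
\EE\max_i|V_i|\le C\max_ih_i\sqrt{\log(i+1)} .
\end{equation}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lattice}(b)]
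The upper bound follows from part (a), \eqref{eq:max} and $\|\Omega\|_{\rm op}^{1/2}=h_1$. The lower bound is Lemma~\ref{lem:lower} with $r=d$ and all $a_i=0$.
\end{proof}

For Theorem~\ref{thm:main}, we need the classical local expansion of the binomial distribution, with constants that are uniform in the success probability.

\begin{lemma}\label{lem:binomial}
Let $P$ be the $\mathrm{Binomial}(M,f)$ probability mass function, and assume that $h:=(Mf(1-f))^{-1/2}\le1/3$. Let $\phi$ be the $\mathrm{Normal}(Mf,h^{-2})$ density, and let $Q$ be the probability mass function on $\Z$ proportional to $\phi$. If $k\in\Z$ and $z:=h(k-Mf)$ satisfies $|z|\le h^{-1/3}$, then
\begin{equation}\label{eq:llt}
\log\frac{P(k)}{\phi(k)}=\frac{(1-2f)h}6(z^3-3z)+\OO\big(h^2(1+z^4)\big).
\end{equation}
Moreover,
\begin{equation}\label{eq:hellinger}
\sup_{k\in\Z}|P(k)-\phi(k)|\le Ch^2,\qquad\sum_{k\in\Z}\big(\sqrt{P(k)}-\sqrt{Q(k)}\big)^2\le C\big((1-2f)^2h^2+h^4\big).
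\end{equation}
\end{lemma}

\begin{proof}
We have $k=Mf(1+t_1)$ and $M-k=M(1-f)(1+t_2)$, where $t_1=(1-f)hz$ and $t_2=-fhz$ lie in $[-1/2,1/2]$. Both $k$ and $M-k$ are at least $h^{-2}/2$. Stirling's formula gives
\[
\log P(k)=\log\frac h{\sqrt{2\pi}}-(k+\tfrac12)\log(1+t_1)-(M-k+\tfrac12)\log(1+t_2)+\OO(h^2).
\]
The expansions $(1+t)\log(1+t)=t+t^2/2-t^3/6+\OO(t^4)$ and $\log(1+t)=t+\OO(t^2)$ yield \eqref{eq:llt}. The right side of \eqref{eq:llt} is bounded for $|z|\le h^{-1/3}$. The remaining integers have total mass $\OO(h^4)$ under $\phi$, and also under $P$ by Bernstein's inequality. Finally, $\sum_k\phi(k)(1+z^8)\le C$, and $\sum_k\phi(k)=1+\OO(h^4)$ by Lemma~\ref{lem:mass}. These facts give \eqref{eq:hellinger}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Assume until Step~4 that $N<\infty$. Note that $v^{-1/2}\le h_1\le\tau/\sqrt{\log2}$.

For a set $I$ of categories, let $p_I:=\sum_{i\in I}p_i$, and let $P_I$ be the $\mathrm{Binomial}(Np_I,f)$ probability mass function. Its mean is $np_I$ and its variance is $vp_I$. We write $P_*$ when $I$ contains all the categories. For a single category, $P_i,\phi_i,Q_i$ denote the functions in Lemma~\ref{lem:binomial} with $M=Np_i$, so that $h=h_i$. Their products over $i\in I$ are denoted by $P^{\otimes I},\phi^{\otimes I},Q^{\otimes I}$.

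\smallskip
\emph{Step 1: the upper bound.} We may assume that $\alpha+\beta+\tau\le1/4$, so that $h_1\le1/3$. Let $\rho$ be the density of $G$ and let $Y$ be its discrete Gaussian. The vectors $K$ and $G$ arise from independent variables conditioned on their sum (for $d=1$, this is the representation of \citet{Morgenstern}):
\[
\PP(K=k)=\frac{\prod_{i=1}^{d+1}P_i(k_i)}{P_*(n)},\qquad\rho(k)=\sqrt{2\pi v}\,\prod_{i=1}^{d+1}\phi_i(k_i).
\]
By \eqref{eq:llt}, $\sqrt{2\pi v}\,P_*(n)=e^{\OO(1/v)}$.

The linear map $x\mapsto(x_1,x_1+x_2,\dots,x_1+\dots+x_d)$ has determinant $1$ and maps $\Z^d$ onto itself. The image of $G$ has a tridiagonal precision matrix $\Omega$, with
\[
\Omega_{ii}=h_i^2+h_{i+1}^2,\qquad\Omega_{i,i+1}=-h_{i+1}^2 .
\]
Thus $\|\Omega\|_{\rm F}\le\sqrt6\,\beta$, $\|\Omega\|_{\rm op}\le4h_1^2$ and $\Omega_{ii}\le2h_i^2$. Theorem~\ref{thm:lattice}(a), \eqref{eq:max} and Lemma~\ref{lem:mass} give
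\begin{equation}\label{eq:YG}
\DD(Y,G)\le C(\beta+\tau),\qquad\sum_k\rho(k)=1+\OO(\beta^2).
\end{equation}

We next compare $K$ with $Y$. The squared Hellinger distance is subadditive over products. Hence \eqref{eq:hellinger} and Lemma~\ref{lem:mass} give $\|P^{\otimes I}-\phi^{\otimes I}\|_1\le C(\alpha+\beta)$ for every $I$, where the norm is that of $\ell^1(\Z^I)$. Let $J:=\{j,\dots,d+1\}$, with $j$ the largest index such that $p_J\ge1/3$, and let $I$ be its complement. Pointwise,
\[
\big(P^{\otimes I}P^{\otimes J}-\phi^{\otimes I}\phi^{\otimes J}\big)_+\le|P^{\otimes I}-\phi^{\otimes I}|\,P^{\otimes J}+P^{\otimes I}\,|P^{\otimes J}-\phi^{\otimes J}| .
\]
Sum this over all integer vectors with total $n$. The first term contributes at most
\[
\|P^{\otimes I}-\phi^{\otimes I}\|_1\max P_J\le C(\alpha+\beta)/\sqrt v .
\]
If $J$ has more than one element, then all $p_i<1/3$ and $p_I>1/3$, so the second term obeys the same bound. If $J=\{d+1\}$, the second term contributes at most $\sup_{\Z}|P_{d+1}-\phi_{d+1}|\le C/v$. Multiplying by $\sqrt{2\pi v}$ and accounting for the two normalizing constants, we obtain
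\[
\TV(K,Y)\le C(\alpha+\beta+v^{-1/2}).
\]
With \eqref{eq:YG}, this proves the upper bound in \eqref{eq:main}.

\smallskip
\emph{Step 2: the lower bound \eqref{eq:anylattice}.} We can write $G_i=np_i+(Z_i-\sqrt{p_i}\,Z_0)/h_i$, where $Z_1,\dots,Z_{d+1}$ are independent standard normal variables and $Z_0:=\sum_{l=1}^{d+1}\sqrt{p_l}\,Z_l$. Let $r:=\lfloor(d+2)/2\rfloor\le d$. For $i\le r$,
\[
p_i\le1/(d+2-r)\le\min\{1/r,1/2\}.
\]
So Lemma~\ref{lem:lower} applies to the first $r$ coordinates. Since $h_i$ is nonincreasing and $r\ge(d+1)/2$, restricting the definitions of $\beta$ and $\tau$ to $i\le r$ loses at most a factor $\sqrt2$. This proves \eqref{eq:anylattice}.

\smallskip
\emph{Step 3: the lower bound $\DD(K,G)\ge c\min\{1,\alpha\}$.} Let $\eta\in(0,1/4)$ be a universal constant, chosen at the end of this step. If $\beta+\tau>\eta/2$, the bound follows from Step~2. The same is true if $d+1<1/\eta$, since then $\alpha\le\eta^{-1/2}h_1$. We exclude these two cases, so that $h_1\le\eta$. Until $\eta$ is chosen, the constants below do not depend on it.

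Now let $r\ge1$ be the largest integer such that $r\le\eta(d+1)$ and
\[
a:=|1-2f|\,w\le1,\qquad\text{where }w:=(h_1^2+\dots+h_r^2)^{1/2}.
\]
Put $I:=\{1,\dots,r\}$, and let $J$ be its complement. By the monotonicity of $p_i$,
\begin{equation}\label{eq:a}
p_I\le\eta,\qquad a^2\ge\tfrac12\min\{1,\eta\alpha^2\}.
\end{equation}
Abbreviate $P:=P^{\otimes I}$ and $Q:=Q^{\otimes I}$. By \eqref{eq:hellinger} and the Cauchy--Schwarz inequality, every function $\chi$ on $\Z^r$ satisfies
\begin{equation}\label{eq:CS}
\sum_k|P(k)-Q(k)|\,|\chi(k)|\le C(a+\beta)\big(\EE_P\chi^2+\EE_Q\chi^2\big)^{1/2}.
\end{equation}

We first find a convex set that separates $P$ from $Q$. Let $z_i:=h_i(x_i-np_i)$, and consider the convex function
\[
T(x):=\frac1w\sum_{i=1}^rh_i\big(e^{z_i}-\sqrt e\big).
\]
The fourth derivative of the cumulant generating function of a $\mathrm{Bernoulli}(f)$ variable is $\OO(f(1-f))$ on $[-1,1]$. This fact and Lemma~\ref{lem:mass} give, for $|t|\le4$,
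\[
\log\EE_Pe^{tz_i}=\frac{t^2}2+\frac{(1-2f)h_it^3}6+\OO(h_i^2),\qquad\log\EE_Qe^{tz_i}=\frac{t^2}2+\OO(h_i^4).
\]
Since $\sum_{i\le r}h_i^3\le w\beta$, it follows that
\[
|\EE_PT|=\sqrt e\,a/6+\OO(\beta),\qquad\EE_QT=\OO(\beta).
\]
The variables $e^{z_i}$ are independent with bounded fourth moments, the weights $h_i/w$ form a unit vector, and the means of $T$ are bounded. Hence $\EE_PT^4+\EE_QT^4\le C$. By \eqref{eq:CS}, applied to the indicator of a tail of $T$, the function $\Delta(t):=P(T\le t)-Q(T\le t)$ satisfies $|\Delta(t)|\le C(a+\beta)/t^2$. For all $L\ge1$, therefore,
\[
\frac a6-C\beta\le|\EE_PT-\EE_QT|\le\int|\Delta|\le2L\sup|\Delta|+\frac{C(a+\beta)}L .
\]
Taking for $L$ a large universal constant, we find a convex set $A=\{T\le t\}\subseteq\R^r$ with
\begin{equation}\label{eq:product}
|P(A)-Q(A)|\ge c_1a-C\beta,
\end{equation}
where $c_1>0$ is universal.

It remains to account for the conditioning. Let $K_I$ and $G_I$ consist of the first $r$ coordinates of $K$ and $G$, and put
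\[
S(x):=\sum_{i\le r}(x_i-np_i),\qquad\theta(x):=p_J^{-1/2}\exp\Big(-\frac{S(x)^2}{2vp_J}\Big).
\]
Since $p_J\ge3/4$, Lemma~\ref{lem:binomial} gives, uniformly in $k\in\Z^r$,
\[
\PP(K_I=k)=P(k)\,\frac{P_J(n-k_1-\dots-k_r)}{P_*(n)}=P(k)\big(\theta(k)+\OO(v^{-1/2})\big).
\]
The density of $G_I$ is $\phi^{\otimes I}\theta$. Its precision matrix is the sum of $\mathrm{diag}(h_1^2,\dots,h_r^2)$ and the matrix with all entries equal to $1/(vp_J)$. The latter has Frobenius and operator norms $r/(vp_J)\le2h_1^2$, because $p_1\le1/(d+1)$. The $i$-th diagonal entry of the sum is at most $3h_i^2$. By Theorem~\ref{thm:lattice}(a), \eqref{eq:max} and Lemma~\ref{lem:mass},
\[
\PP(G_I\in A)=\sum_{k\in A\cap\Z^r}Q(k)\theta(k)+\OO(\beta+\tau).
\]
Consequently,
\[
\Big|\sum_{k\in A\cap\Z^r}(P(k)-Q(k))\theta(k)\Big|\le\DD(K,G)+C(\beta+\tau).
\]
Now $|\theta-1|\le C(\eta+S^2/v)$. Also, $\EE S^4\le C(vp_I)^2\le C\eta^2v^2$ under both $P$ and $Q$. Indeed, under $P$ the variable $S$ is a centered binomial with variance $vp_I\ge1$, while Lemma~\ref{lem:mass} gives $\EE_Qe^{tS}\le2e^{t^2vp_I/2}$ for all $t$. By \eqref{eq:CS}, replacing $\theta$ by $1$ in the last display costs at most $C\eta(a+\beta)$. Comparing with \eqref{eq:product}, we get
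\[
(c_1-C\eta)\,a\le\DD(K,G)+C(\beta+\tau).
\]
The right side is at most $C\DD(K,G)$ by Step~2. We choose $\eta$ so that the coefficient on the left is at least $c_1/2$, and conclude by \eqref{eq:a}. Steps 2 and 3 together prove the lower bound in \eqref{eq:main}.

\smallskip
\emph{Step 4: the remaining cases.} For $N=\infty$, fix $d,n,p$ and approximate $p$ by the proportions of finite populations whose sizes tend to infinity. The laws of $K$ and $G$ converge in total variation, and $\alpha,\beta,\tau$ converge as well. So the inequalities pass to the limit.

Finally, let $N<\infty$ and $G'\sim\mathrm{Normal}_d(np,v'\Sigma_p)$, where $v':=vN/(N-1)\in[v,2v]$. Step~2 applies with $v'$ in place of $v$, which gives \eqref{eq:anylattice} for $G'$. Pinsker's inequality gives $\TV(G,G')\le C\sqrt d/N\le C\beta$. This yields the upper bound in \eqref{eq:main} for $G'$. It also yields the lower bound, because
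\[
\DD(K,G)\le\DD(K,G')+C\min\{1,\beta\}\le C\DD(K,G').\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:balanced}]
In (a), we have $h_i^2\asymp_Rd/v$ for all $i$, and \eqref{eq:main} gives the stated order. Its last term tends to $0$ whenever $d^{3/2}/v$ does, which gives the criterion for convergence. In (b), we have $f=0$, so that $\beta\le\alpha^2$ and $\tau\le\max_ih_i\sqrt i\le\alpha$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:rademacher}]
The variables $(S_i+n)/2$ are independent and $\mathrm{Binomial}(n,1/2)$. Apply Theorem~\ref{thm:lattice}(b) with $\mu_i=n/2$ and $h_i=2/\sqrt n$. This gives the lower bound directly. For the upper bound, we may assume that $n\ge36$. Then \eqref{eq:hellinger} with $f=1/2$ shows that the binomial vector is within $C\sqrt d/n$ of the discrete Gaussian in total variation, and the triangle inequality completes the proof.
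\end{proof}

\end{document}
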